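# ROUNDING PARTITION INEQUALITIES WITH LOGARITHMIC LOSS

Claude

*Autonomous unpublished manuscript*

Suppose that a vector $x\in[0,1]^E$ satisfies the partition inequalities $x(\delta(S_1,\ldots,S_p))\ge ap+b$ of a graph with $n$ nodes, where $-a\le b\le0$. We find in polynomial time a subgraph that costs no more than $x$ and misses each inequality by $O(p\log n)$, however large $a$ is. This follows from a rounding theorem for symmetric skew-supermodular requirements that are at least $k$ on every cut. Its relative loss is $O(\log n/k)$, whereas independent sampling gives $O(\sqrt{\log n/k})$, and a loss of $\Omega(1/k)$ is unavoidable. When edges may be repeated, we obtain a $1+O(\log n/k)$ approximation for survivable network design with node types whose positive values are at least $k$. We also show that every $(s+t+O(\log n))$-edge connected graph splits into an $s$-edge connected and a $t$-edge connected spanning subgraph.

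*Key words.* Partition inequalities, survivable network design, iterative rounding, edge connectivity.

## 1. Introduction.

Let $G=(V,E)$ be a graph with $n\ge2$ nodes and edge costs $c$. Parallel edges are allowed, but loops are not. For a partition $S_1,\ldots,S_p$ of $V$, with $p\ge2$, let $\delta(S_1,\ldots,S_p)$ be the set of edges joining different classes. We abbreviate $\delta(S,V\setminus S)$ to $\delta(S)$.

Baïou, Barahona and Mahjoub (2000) showed how to separate the *partition inequalities*

$$x(\delta(S_1,\ldots,S_p))\ge ap+b. \tag{1.1}$$

Thus one can solve the linear program that they define. Here we ask how much is lost when its solution is turned into a network.

The range $-a\le b\le0$ joins two different situations. For $b=-a$ and $a$ integer, the inequalities ask for $a$ edge-disjoint spanning trees, and nothing is lost. For $b=0$ they ask for $2a$-edge connectivity, and the integer problem is NP-hard. For the whole range we give a bound on the loss that does not grow with $a$. Throughout the paper the data are rational, and

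$$\rho=2^{16}\lceil\log_2 4n\rceil,\qquad \tau=16\lceil\log_2 2n\rceil.$$

**Theorem 1.2.** *Let $a>0$ and $-a\le b\le0$, and let $x\in[0,1]^E$ satisfy (1.1) for all partitions. One can find in polynomial time $z\in\{0,1\}^E$ with $cz\le cx$ and*

$$z(\delta(S_1,\ldots,S_p))\ge ap+b-\rho(p-1)\quad\text{for all partitions.}$$

This is a consequence of a more general statement. Two sets $S,T$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$ are all nonempty. By a *requirement* we mean a function $f$ on the nonempty proper subsets of $V$ such that $f(S)=f(V\setminus S)$ and, whenever $S$ and $T$ cross,

$$f(S)+f(T)\le\max\{f(S\cap T)+f(S\cup T),\ f(S\setminus T)+f(T\setminus S)\}. \tag{1.3}$$

A nonnegative weighting $w$ of edges on $V$, not necessarily edges of $G$, *covers* $f$ if $w(\delta(S))\ge f(S)$ for all $S$.

In claims about running time we assume that the values of $f$ have polynomial size. We also assume that, given $w$, a set with $w(\delta(S))<f(S)$ can be found in polynomial time if there is one. This holds in all our applications.

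**Theorem 1.4.** *Let $x\in[0,1]^E$ cover a requirement $f$ with $f(S)\ge k>0$ for all $S$. One can find in polynomial time $z\in\{0,1\}^E$ with $cz\le cx$ and*

$$z(\delta(S))\ge(1-\rho/k)f(S)\quad\text{for all }S.$$

*If also $\mathbf 1-x$ covers a requirement $g$ with $g(S)\ge l>0$ for all $S$, then we can ensure at the same time that $(\mathbf 1-z)(\delta(S))\ge(1-\rho/l)g(S)$ for all $S$.*

If edges may be repeated, a few copies of one spanning tree repair all the loss. No lower bound on $f$ is needed for this.

**Theorem 1.5.** *Let $x\ge0$ cover a requirement $f$, and let $T$ be any spanning tree on $V$. One can find in polynomial time an integer vector $z$ with $\lfloor x\rfloor\le z\le\lceil x\rceil$ and $cz\le cx$, such that $z$ together with $\tau$ copies of $T$ covers $f$.*

We now compare these results with earlier work. Jain (2001) gave a factor 2 for survivable network design. Singh and Végh (2018) gave a factor 6 for a class of orientation problems that contains (1.1), for integer $a,b$ in our range. Their factors do not improve when the connectivity grows. Independent sampling, see Karger (1999), has relative loss $O(\sqrt{\log n/k})$. For (1.1) this means $O(\sqrt{a\log n})$ per class.

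More is known when $f$ is the constant $k$. For unit costs see Gabow et al. (2009). For general costs and repeated edges, Pritchard (2011) conjectured a factor $1+O(1/k)$, and Karlin et al. (2022) obtained $1+O(1/\sqrt k)$. Hershkowitz, Klein and Zenklusen (2024) proved the conjecture, by rounding with no increase in cost and a constant loss in connectivity. The constant was improved by Nutov and Cohen (2025) and by Kumar and Swamy (2025). These rounding arguments use the fact that a constant function satisfies *both* alternatives in (1.3). This fails for nonuniform requirements, and for the requirements that arise from (1.1).

Our theorems extend the $1/k$ behavior to all these cases, at the price of a factor $\log n$. For a single constant requirement they are weaker than the results just quoted. Theorem 1.4 is informative only for $k>\rho$, and we have not tried to optimize the constants.

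The method is as follows. The number of fractional edges of an extreme point is less than twice the number of nodes that they touch. We move their ends temporarily to a much smaller set of nodes and reoptimize, so half of them become integral. The move is paid for with fictitious edges, which form a fraction $O(1/k)$ of every cut of the subgraph already chosen. The use of fictitious capacity is inspired by the ghost values of Hershkowitz et al. (2024). Repeated grouping and halving appears in Karmarkar and Karp (1982) for bin packing, and in Bohus (1990) for the discrepancy of permutations.

In §2 we derive Theorem 1.2 from Theorem 1.4. Section 3 bounds the rank of the tight cuts. In §4 we describe the move and prove Theorem 1.5. Section 5 constructs the fictitious edges, and §6 proves Theorem 1.4. A lower bound is given in §7, and applications in §8.

## 2. From partitions to cuts.

Baïou et al. (2000) treat the case $b=-a$ with the node variables of Jünger and Pulleyblank (1995). We need such variables for the whole range. The next lemma is a fractional counterpart of an orientation theorem of Frank (1980).

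**Lemma 2.1.** *Let $b\le0$. A vector $x\ge0$ satisfies all inequalities (1.1) if and only if there is $\pi\in\mathbb R^V$ such that*

$$\pi(V)=-2b,\qquad x(\delta(S))+\pi(S)\ge2a\quad\text{for }\emptyset\ne S\subsetneq V. \tag{2.2}$$

*Proof.* Adding (2.2) over the classes of a partition gives twice (1.1).

For the converse we use the following theorem of Fujishige (1984). Suppose that $\varphi$ is supermodular on crossing pairs of nonempty proper subsets of $V$. There is a vector $\pi$ with $\pi(V)=t$ and $\pi(S)\ge\varphi(S)$ for all these sets if and only if every partition with $p\ge2$ satisfies

$$\sum_i\varphi(S_i)\le t,\qquad\sum_i\varphi(V\setminus S_i)\le(p-1)t.$$

Take $\varphi(S)=2a-x(\delta(S))$ and $t=-2b$. The first condition is (1.1). The second follows from the first, because $\varphi$ is symmetric and $t\ge0$. □

For $w\ge0$, the minimum of $w(\delta(S))+\pi(S)$ over nonempty proper subsets takes $O(n)$ minimum $s-t$ cut computations. So $\pi$ can be found with the ellipsoid method; see Grötschel, Lovász and Schrijver (1988). We fix $\pi$ and define

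$$f(S)=\max\{2a-\pi(S),\ 2a-\pi(V\setminus S)\}=2a+b+|\pi(S)+b|. \tag{2.3}$$

This function is a requirement. To see this, notice that for a symmetric function, complementing $S$ or $T$ only exchanges the two alternatives in (1.3). We can therefore assume that $f(S)=2a-\pi(S)$ and $f(T)=2a-\pi(T)$. Then the first alternative holds because $\pi$ is modular.

The vector $x$ covers $f$, and every vector that covers $f$ satisfies (1.1). Also $f\ge2a+b>0$.

*Proof of Theorem 1.2.* Apply Theorem 1.4 to (2.3) with $k=2a+b$. We obtain

$$z(\delta(S_1,\ldots,S_p))\ge\Bigl(1-\frac{\rho}{2a+b}\Bigr)(ap+b).$$

This follows by adding over the classes if $\rho<2a+b$, and it is trivial otherwise. Finally, $(ap+b)/(2a+b)\le p-1$, because

$$(p-1)(2a+b)-(ap+b)=(p-2)(a+b)\ge0.\qquad\square$$

## 3. Tight cuts.

Suppose that $w$ covers $f$. We call $S$ *tight* if $w(\delta(S))=f(S)$. The lemma below is the usual uncrossing argument; cf. Jain (2001). We include the proof because we need a bound in terms of the endnodes of a given edge set.

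**Lemma 3.1.** *Let $w$ cover a requirement $f$. Let $F$ be a set of edges of positive weight whose endnodes lie in a nonempty set $A$. The incidence vectors of the sets $\delta(S)\cap F$, for $S$ tight, have rank at most $2(|A|-1)$.*

*Proof.* Denote these vectors by $\chi_S$. Let $\mathcal L$ be a maximal family of tight sets with no crossing pair. We claim that its vectors span all the others.

If not, choose a tight set $S$ with $\chi_S$ outside this span, crossing as few members of $\mathcal L$ as possible. By maximality $S$ crosses some $T\in\mathcal L$. After complementing $T$ if necessary, we have $f(S)+f(T)\le f(S\cap T)+f(S\cup T)$. On the other hand,

$$w(\delta(S))+w(\delta(T))=w(\delta(S\cap T))+w(\delta(S\cup T))+2\omega,$$

where $\omega$ is the weight of the edges between $S\setminus T$ and $T\setminus S$. Hence $S\cap T$ and $S\cup T$ are tight, $\omega=0$, and

$$\chi_S+\chi_T=\chi_{S\cap T}+\chi_{S\cup T}. \tag{3.2}$$

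Suppose that $R\in\mathcal L$ crosses $S\cap T$. Since $R$ does not cross $T$, we can assume after complementing it that $R\subseteq T$ or $R\cap T=\emptyset$. The second case is impossible, and in the first case $R$ crosses $S$. The same argument applied to the complements of $S$ and $T$ handles $S\cup T$.

Since $T$ crosses neither $S\cap T$ nor $S\cup T$, these two sets cross fewer members of $\mathcal L$ than $S$ does. Their vectors are therefore in the span, and (3.2) gives a contradiction.

The vector $\chi_S$ depends only on the bipartition that $S$ induces on $A$. The nontrivial bipartitions induced by $\mathcal L$ do not cross. There are at most $2|A|-3$ of them if $|A|\ge2$, and none if $|A|=1$. □

## 4. Moving the ends of the fractional edges.

For any set $H$ of edges on $V$, let $\chi^H$ be its incidence vector, and let $d_H(S)$ be the number of its edges with exactly one endnode in $S$.

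A set $F$ of $m$ edges has $2m$ *ends*, several of which may be at the same node. A *move* assigns a new node to each end.

**Lemma 4.1.** *Let $F$ be a set of $m\ge1$ edges. Let $H$ be a forest with at most $q$ components that contains all their endnodes, and let $h>0$ be even. There is a move such that*

(i) *fewer than $2m/h+q$ nodes receive ends;*

(ii) *every set $S$ separates at most $h\,d_H(S)$ ends from their new nod*es.

*Proof.* Walk around each component of $H$, traversing every edge twice. When a node is visited for the first time, list the ends at this node. Cut the list of each component into consecutive blocks of $h$ ends; the last block may be shorter. Move all the ends in a block to the node of its middle member. This gives (i).

Each end travels along the part of the walk between the first and last members of its block. These parts have no steps in common, and each step is used by at most $h/2$ ends. An end that $S$ separates from its new node uses one of the $2d_H(S)$ steps across the cut. This gives (ii). □

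Let $\delta'(S)$ be the set of edges of $F$ that have exactly one end in $S$ after the move. By (ii),

$$|y(\delta(S))-y(\delta'(S))|\le h\,d_H(S)\qquad\text{for every }y\in[0,1]^F. \tag{4.2}$$

Given a requirement $f$ and a fixed weighting $w\ge0$, let $Q(f,w,H)$ be the polytope of all $y\in[0,1]^F$ such that

$$w(\delta(S))+h\,d_H(S)+y(\delta'(S))\ge f(S)\qquad\text{for all }S. \tag{4.3}$$

**Lemma 4.4.** *The following statements hold.*

(i) *If $y\in[0,1]^F$ and $w+y$ covers $f$, then $y\in Q(f,w,H)$.*

(ii) *If $y\in Q(f,w,H)$, then $w+2h\chi^H+y$ covers $f$, with the edges of $F$ in their original positions.*

(iii) *At any $y\in Q(f,w,H)$, the tight inequalities (4.3), restricted to the fractional coordinates of $y$, have rank less than $4m/h+2(q-1)$.*

*Proof.* Statements (i) and (ii) follow from (4.2).

For (iii), observe that (4.3) says that a nonnegative weighting covers $f$. It consists of $w$, of $h$ copies of $H$, and of the moved edges with weights $y$. Apply Lemma 3.1 to the moved edges with fractional weight, taking as $A$ the set of nodes that receive ends. An edge that has become a loop contributes a zero column. Then use Lemma 4.1(i). □

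The same observation shows that (4.3) can be separated with the routine assumed for $f$. Thus we can find an optimal extreme point in polynomial time. When we optimize, every edge keeps its original cost.

*Proof of Theorem 1.5.* Start with a minimum cost extreme point of the polytope of vectors between $\lfloor x\rfloor$ and $\lceil x\rceil$ that cover $f$. At an extreme point the tight cut inequalities have full rank on the fractional coordinates. By Lemma 3.1, there are fewer than $2n$ such coordinates.

Suppose that after $j$ iterations we have a vector $x^j$ such that $x^j+16j\chi^T$ covers $f$. Let $F$ be its set of fractional edges, and assume that $m=|F|\ge1$. Take

$$H=T,\qquad q=1,\qquad h=8,\qquad w=\lfloor x^j\rfloor+16j\chi^T.$$

The fractional part of $x^j$ belongs to $Q(f,w,T)$. Let $y$ be a minimum cost extreme point of this polytope, and set $x^{j+1}=\lfloor x^j\rfloor+y$.

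The cost has not increased. By Lemma 4.4, the vector $x^{j+1}+16(j+1)\chi^T$ covers $f$, and $x^{j+1}$ has fewer than $m/2$ fractional coordinates. After at most $\lceil\log_2 2n\rceil$ iterations the vector is integral. □

## 5. Finding a thin forest.

In Theorem 1.4 we cannot buy the forest $H$. Instead we make it small in every cut, compared with the edges that are already fixed at one. Lemma 4.4 does not require $H$ to be connected, and this makes the construction easy.

The first lemma uses the upper barrier of Batson, Spielman and Srivastava (2012). The use of this barrier to find thin forests of linear size is known, and to our knowledge it is due to Goemans. See Anari and Oveis Gharan (2015) for background on thin trees.

**Lemma 5.1.** *Let $Z$ be a loopless multigraph on $N$ nodes, let $q\ge1$, and let $W>0$. Suppose that every partition into more than $q$ classes has at least $W$ edges between its classes. One can find in polynomial time a spanning forest $H$ of $Z$, with at most $q$ components, such that*

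$$d_H(S)\le\frac{4N}{W}\,d_Z(S)\qquad\text{for all }S.$$

*Proof.* We can assume that $N>q$, so $Z$ has an edge. For each edge $e$, let $b_e$ be the difference of the unit vectors of its endnodes. Let $\Lambda=\sum_e b_eb_e^{\mathsf T}$. We work in the range of $\Lambda$ and put $v_e=\Lambda^{-1/2}b_e$. Then $\sum_e v_ev_e^{\mathsf T}$ is the identity, denoted by $\mathrm{Id}$.

Set $\eta=2/W$. We maintain a forest $H$, the matrix $B=\sum_{e\in H}v_ev_e^{\mathsf T}$, and a number $u$ such that

$$u\,\mathrm{Id}-B\ \text{ is positive definite},\qquad \operatorname{tr}(u\,\mathrm{Id}-B)^{-1}\le1/\eta. \tag{5.2}$$

This holds initially, with no edges in $H$ and $u=N\eta$.

Suppose that $H$ has more than $q$ components. Let $M=((u+\eta)\mathrm{Id}-B)^{-1}$. Comparing eigenvalues gives

$$\operatorname{tr}M+\eta\operatorname{tr}M^2\le\operatorname{tr}(u\,\mathrm{Id}-B)^{-1}\le1/\eta.$$

Define

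$$U(e)=v_e^{\mathsf T}Mv_e+\frac{v_e^{\mathsf T}M^2v_e}{\eta\operatorname{tr}M^2}.$$

These numbers are positive, and their sum is $\operatorname{tr}M+1/\eta\le W$. At least $W$ edges join different components of $H$, so one of them has $U(e)\le1$. Add it to $H$, and increase $u$ by $\eta$.

Since $v_e^{\mathsf T}Mv_e<1$, the new matrix $M^{-1}-v_ev_e^{\mathsf T}$ is positive definite. By the Sherman–Morrison formula, the trace of its inverse is

$$\operatorname{tr}M+\frac{v_e^{\mathsf T}M^2v_e}{1-v_e^{\mathsf T}Mv_e}\le\operatorname{tr}M+\eta\operatorname{tr}M^2\le1/\eta.$$

Thus (5.2) is preserved.

There are fewer than $N$ steps, so at the end $u\le2N\eta=4N/W$. The matrix $u\Lambda-\sum_{e\in H}b_eb_e^{\mathsf T}$ is positive semidefinite. Evaluating its quadratic form at the incidence vector of $S$ gives the inequality.

The numbers $U(e)$ can be computed from $\Lambda$ and the pseudoinverse of $(u+\eta)\Lambda-\sum_{e\in H}b_eb_e^{\mathsf T}$, so rational arithmetic suffices. □

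Lemma 5.1 has to be applied to a graph with $O(m)$ nodes, although $m$ may be much smaller than $n$. For this we use the splitting theorem of Lovász (1979, Problem 6.53):

> Let $v$ be a node of even degree in a $\kappa$-edge connected multigraph with at least three nodes, where $\kappa\ge2$. The edges at $v$ can be paired so that replacing every pair $uv,vu'$ by an edge $uu'$, and deleting $v$, leaves a $\kappa$-edge connected multigraph.

The pairs can be found one at a time with minimum cut computations.

**Lemma 5.3.** *Let $I$ and $F$ be edge sets on $V$, with $m=|F|\ge1$. Suppose that $k\ge64$ and*

$$2d_I(S)+d_F(S)\ge k\qquad\text{for }\emptyset\ne S\subsetneq V.$$

*One can find in polynomial time a forest $H$ on the set $A$ of endnodes of $F$, with at most $\lceil m/16\rceil$ components, such that*

$$d_H(S)\le\frac{2^{10}}{k}\,d_I(S)\qquad\text{for all }S\subseteq V.$$

*Proof.* Take four copies of every edge of $I$ and two copies of every edge of $F$. This multigraph has even degrees, and every cut has at least $2k$ edges.

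Split off the nodes of $V\setminus A$ one after another, discarding loops. The copies of $F$ are not affected, because their endnodes are in $A$. Let $Z$ consist of the other edges of the resulting multigraph. They represent edge-disjoint walks in the four copies of $I$. Hence

$$d_Z(S)\le4d_I(S)\qquad\text{for all }S\subseteq V. \tag{5.4}$$

Consider a partition of $A$ into $p>\lceil m/16\rceil$ classes. At least $2k$ edges leave each class, so at least $kp$ edges join different classes. The number of these that belong to $Z$ is at least

$$kp-2m\ge km/16-2m\ge km/32.$$

Apply Lemma 5.1 with $N=|A|\le2m$ and $W=km/32$. We obtain $d_H(S)\le(256/k)\,d_Z(S)$, and (5.4) completes the proof. □

## 6. The rounding algorithm.

We prove Theorem 1.4 with both requirements present. If $k\le\rho$, the assertion about $f$ is trivial and we omit $f$. We omit $g$ if it is not given or if $l\le\rho$. Omitting a requirement only removes constraints from the argument below. So assume that $k,l>\rho$.

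We keep a vector $y\in[0,1]^E$ and two fictitious weightings $\Gamma_1$ and $\Gamma_0$.

**Algorithm 1.**

**Step 0.** Let $y$ be a minimum cost extreme point of
$$\{y\in[0,1]^E\mid y\text{ covers }f,\ \mathbf 1-y\text{ covers }g\}.$$
Set $\Gamma_1\leftarrow0$ and $\Gamma_0\leftarrow0$.

**Step 1.** Let $I_i=\{e\mid y(e)=i\}$ for $i=0,1$, and let $F$ be the set of the remaining edges. If $F=\emptyset$, return $z=y$.

**Step 2.** Apply Lemma 5.3 to $(I_1,F,k)$ and to $(I_0,F,l)$, obtaining forests $H_1$ and $H_0$. For each of them construct the move of Lemma 4.1, with $h=32$.

**Step 3.** Replace the restriction of $y$ to $F$ by a minimum cost extreme point of
$$\{y'\mid y'\in Q(f,\chi^{I_1}+\Gamma_1,H_1),\ \ \mathbf 1-y'\in Q(g,\chi^{I_0}+\Gamma_0,H_0)\}.$$

**Step 4.** Set $\Gamma_i\leftarrow\Gamma_i+64\chi^{H_i}$ for $i=0,1$, and go to Step 1.

**Lemma 6.1.** *After $j$ iterations we have $cy\le cx$, and*

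(i) *$y+\Gamma_1$ covers $f$, and $\mathbf 1-y+\Gamma_0$ covers $g$;*

(ii) *$\Gamma_1(\delta(S))\le(2^{16}j/k)\,d_{I_1}(S)$ and $\Gamma_0(\delta(S))\le(2^{16}j/l)\,d_{I_0}(S)$ for all $S$;*

(iii) *$|F|<4n/2^j$.*

*Proof.* For $j=0$ only (iii) needs an argument. By Lemma 3.1, each requirement contributes rank at most $2(n-1)$ on the fractional coordinates. Hence $|F|<4n$.

Assume the statements for $j$, and suppose that $m=|F|\ge1$. Then $2^j<4n$, so $2^{16}j<\rho<k$. By (i) and (ii),

$$k\le f(S)\le d_{I_1}(S)+d_F(S)+\Gamma_1(\delta(S))\le2d_{I_1}(S)+d_F(S).$$

The same holds with $I_0$ and $l$. Thus Step 2 can be carried out.

By Lemma 4.4(i), the current vector is feasible in Step 3, so the cost does not increase. By Lemma 4.4(ii), statement (i) holds again after Step 4.

The increase in $\Gamma_1(\delta(S))$ is

$$64\,d_{H_1}(S)\le\frac{2^{16}}{k}\,d_{I_1}(S).$$

The set $I_1$ can only grow, so (ii) is preserved. The argument for $\Gamma_0$ is the same.

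Finally, by Lemma 4.4(iii), each of the two systems in Step 3 contributes rank less than

$$\frac{4m}{32}+2\Bigl(\Bigl\lceil\frac m{16}\Bigr\rceil-1\Bigr)<\frac m4$$

on the fractional coordinates of the new extreme point. So fewer than $m/2$ coordinates remain fractional. This proves (iii). □

*Proof of Theorem 1.4.* By Lemma 6.1(iii), the algorithm stops after at most $\lceil\log_2 4n\rceil$ iterations, and each takes polynomial time. At the end $z=\chi^{I_1}$ and $cz\le cx$. Statements (i) and (ii) give

$$f(S)\le z(\delta(S))+\Gamma_1(\delta(S))\le(1+\rho/k)\,z(\delta(S)).$$

Since $1/(1+\rho/k)\ge1-\rho/k$, the assertion about $f$ follows. The assertion about $g$ is obtained in the same way. □

We have not used any sign condition on $c$. Consequently, $x$ is a convex combination of 0-1 vectors that satisfy the cut bounds of Theorem 1.4.

## 7. A lower bound.

For a constant requirement the loss can be bounded by an additive constant. We show that this is false in general. A relative loss of order $1/k$ is necessary, even on cuts whose requirement is arbitrarily large.

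We use *node types* $r(v)$. They ask for $\min\{r(u),r(v)\}$ edge-disjoint paths between $u$ and $v$. The associated requirement $f(S)$ is the largest of these numbers with $u\in S$ and $v\notin S$.

**Theorem 7.1.** *For every odd $k$ and every integer $N\ge1$, there is an instance with node types $k$ and $Nk$, and a vector $x\in[0,1]^E$ covering its requirement $f$, with the following property. For every $z\in\{0,1\}^E$ with $cz\le cx$, there is a set $S$ such that*

$$f(S)=Nk,\qquad z(\delta(S))\le\Bigl(1-\frac1{6k}\Bigr)f(S).$$

*Proof.* Take nodes $s_1,s_2,s_3$ of type $Nk$, and nodes $v_{ij}$ of type $k$, for $1\le i\le N$ and $1\le j\le3$. Join $s_j$ to $v_{ij}$ by $k$ edges with $c=0$ and $x=1$. For each $i$, join every two of $v_{i1},v_{i2},v_{i3}$ by $k$ edges with $c=1$ and $x=1/2$.

Each triangle carries $k$ units of flow between any two of the nodes $s_j$. Each $v_{ij}$ can send $k$ units to $s_j$. So $x$ covers $f$, and $cx=3kN/2$.

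Let $t_i$ be the number of edges that $z$ takes from triangle $i$, and let $t_{ij}$ be the number of these at $v_{ij}$. Define

$$D_i=\sum_j\max\{k-t_{ij},0\}.$$

Then $D_i\ge\max\{3k-2t_i,0\}$. Since $k$ is odd and $t_i$ is an integer, this implies $D_i\ge(3k+1)/2-t_i$. From $\sum_it_i\le3kN/2$ we obtain $\sum_iD_i\ge N/2$.

Hence some $j$ has $\sum_i\max\{k-t_{ij},0\}\ge N/6$. The set $S=\{s_j\}\cup\{v_{ij}\mid t_{ij}<k\}$ has $z(\delta(S))\le Nk-N/6$. □

## 8. Applications.

Consider first *survivable network design*, where $r(u,v)$ edge-disjoint paths are required between $u$ and $v$. The function

$$f(S)=\max\{r(u,v)\mid u\in S,\ v\notin S\}$$

satisfies (1.3), see Jain (2001), and violated cuts are found with maximum flows. The *cut relaxation* minimizes $cx$ over the vectors that cover $f$. It includes the bounds $x\le\mathbf 1$ unless edges may be repeated. In this section we assume that the relaxations are feasible and that $c\ge0$. Theorem 1.4 gives the following.

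**Corollary 8.1.** *Suppose that the pairs with $r(u,v)\ge k>0$ form a connected graph on $V$. One can find in polynomial time a subgraph whose cost is at most the value of the cut relaxation, with at least $(1-\rho/k)\,r(u,v)$ edge-disjoint paths between every two nodes $u,v$.*

With repeated edges we can also allow Steiner nodes. Let $R$ be the set of nodes that have some positive requirement.

**Corollary 8.2.** *Suppose that edges may be repeated, and that the pairs with $r(u,v)\ge k>0$ form a connected graph on $R$. One can find in polynomial time a feasible network whose cost is at most*

$$1+\frac{32\lceil\log_2 2|R|\rceil}{k}$$

*times the value of the cut relaxation.*

*Proof.* Pass to the metric closure. Goemans and Bertsimas (1993) proved that, for metric costs, the value of the relaxation does not change if one imposes $x(\delta(v))=\max_u r(u,v)$ at any set of nodes. So we can compute an optimal $x$ that uses only edges inside $R$.

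On $R$, the vector $2x/k$ satisfies (1.1) with $a=1$ and $b=-1$. These inequalities and nonnegativity describe the dominant of the spanning tree polytope. Hence a minimum spanning tree on $R$ costs at most $2cx/k$. Now apply Theorem 1.5 on $R$. □

This includes all instances with node types whose positive values are at least $k$.

Next consider *orientations*. Let $k\ge l\ge0$ be integers, with $k\ge1$. An orientation is $(k,l)$-edge connected if it has $k$ arc-disjoint paths from a root to every other node, and $l$ arc-disjoint paths back. Frank (1980) showed that a graph has such an orientation if and only if its incidence vector satisfies (1.1) with $a=k$ and $b=l-k$.

**Corollary 8.3.** *Consider the linear program given by these partition inequalities.*

(i) *If it includes the bounds $x\le\mathbf 1$ and $k>\rho$, one can find in polynomial time a subgraph whose cost is at most its value, and that has a $(k-\rho,\min\{l,k-\rho\})$-edge connected orientation.*

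(ii) *If edges may be repeated, one can find in polynomial time a network with a $(k,l)$-edge connected orientation, whose cost is at most $1+\min\{\tau/k,\ l/(k+l)\}$ times its value.*

*Proof.* Statement (i) follows from Theorem 1.2.

For (ii), let $x$ be optimal. A minimum spanning tree $T$ costs at most $cx/k$. Theorem 1.5 applied to (2.3) gives the factor $1+\tau/k$.

The other factor comes from the parity argument of Wolsey (1980). Every cut has weight at least $k+l$ under $x$. By the theorem of Edmonds and Johnson (1973), we can find an edge set $J$ of cost at most $cx/(k+l)$ such that $T+J$ is Eulerian. For a partition into $p$ classes, $T$ has at least $p-1$ crossing edges and $T+J$ has at least $p$. So $k-l$ copies of $T$ and $l$ copies of $T+J$ satisfy (1.1). □

Finally consider *splitting a graph*. DeVos (2007) asked whether every $(s+t+2)$-edge connected graph is the edge-disjoint union of an $s$-edge connected and a $t$-edge connected spanning subgraph. A random partition works when the 2 is replaced by $O(\sqrt{(s+t)\log n}+\log n)$. The second requirement in Theorem 1.4 removes the dependence on $s$ and $t$.

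**Corollary 8.4.** *Let $s,t$ be positive integers. The edges of an $(s+t+2\rho)$-edge connected graph can be partitioned in polynomial time into an $s$-edge connected and a $t$-edge connected spanning subgraph.*

*Proof.* Give every edge the value $x(e)=(s+\rho)/(s+t+2\rho)$. Apply Theorem 1.4 with the constant requirements $f=s+\rho$ and $g=t+\rho$. □

Local connectivities can be split as well. Let $G$ be $k$-edge connected, and let $\lambda(u,v)$ be its edge connectivity between $u$ and $v$. Take $x(e)=1/2$ for all $e$, and let $f=g$ be the requirement defined by $r=\lambda/2$. Then each of the two subgraphs has at least $(1/2-\rho/k)\lambda(u,v)$ edge-disjoint paths between $u$ and $v$, for all pairs at once.

Each iteration of Algorithm 1 loses $O(1/k)$, which is the order forced by Theorem 7.1. The logarithm comes only from the number of iterations. We do not know whether it can be removed.
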